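# The cost of choosing between density estimates in $L_1$ over Lipschitz classes

Claude

*Autonomous unpublished manuscript*

**Summary.** Given $M$ densities and a sample of size $n$ from an unknown density $f$, we wish to pick the candidate closest to $f$ in $L_1$. Suppose that $f$ lies in a Lipschitz (Hölder) class of smoothness $s$ on $[0,1]^d$, and put $\gamma=s/(2s+d)$. We prove that, for the least favorable list of candidates and all $n,M\ge2$, the minimax excess of the expected $L_1$ error over that of the best candidate has the exact order

$$n^{-\gamma}\Big[\log\Big(e+\frac{n^{1-2\gamma}}{\log M}\Big)\Big]^{\gamma-1}.$$

A randomized selection rule attains this order, and no estimate of any kind improves on it. For two candidates the order is $n^{-\gamma}(\log n)^{\gamma-1}$. We show that this is also the minimax rate for estimating the $L_1$ norm of a Hölder function in white noise. This closes the gap left by Lepski, Nemirovski and Spokoiny (1999), with a rate faster than the expected $(n\log n)^{-\gamma}$. As an application, we choose between an arbitrary special estimate and a kernel estimate, both computed from $n-o(n)$ observations. The result is universally consistent. Uniformly over the Lipschitz class, it loses at most $o(n^{-1/2})$ to the special estimate and $o(n^{-\gamma})$ to the kernel estimate.

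*AMS subject classifications:* 62G07, 62G20, 62C20.

*Key words:* Density estimation, model selection, aggregation, minimax theory, $L_1$ distance, nonsmooth functionals, asymptotic optimality.

## 1. Problem statement

A statistician who holds two density estimates would like to use the better one. Devroye (1989) studied this problem for a kernel estimate $g_n$ and a special estimate $t_n$ designed for a target class $T$. His rule keeps $t_n$ when $g_n$ falls in an $L_1$ ball, or halo, around it. For small closed classes $T$, and under further conditions, the rule has the asymptotic error of $t_n$ on $T$ and that of $g_n$ at each fixed density outside $T$.

The radius of the halo must exceed the error of $g_n$ on $T$. The rule therefore cannot rank two estimates whose errors are of that same order, and its uniform guarantee outside $T$ has the whole radius as a remainder. We ask how finely two or more estimates can be ranked by any method.

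Without assumptions on $f$, the answer is a multiplicative one. The minimum distance method of Yatracos (1985) and Devroye and Lugosi (2001) gives three times the error of the best of $M$ candidates, plus $O(\sqrt{\log M/n})$. The factor 3 cannot be lowered in general by rules that select from the list, and the best factor for unrestricted estimates is 2; see Bousquet, Kane and Moran (2019). The factor 1 is available for the Kullback–Leibler and $L_2$ losses (Yang, 2000; Rigollet and Tsybakov, 2007). For lower bounds on the remainder under several losses, see Lecué (2006).

To obtain the factor 1 in $L_1$, we must restrict $f$. We take the Lipschitz classes, and assume nothing about the candidates. One can then rank the candidates by their distances to a good nonparametric estimate. This costs $O(n^{-\gamma})$, as much as estimating $f$ itself, and so says nothing about the leading constants of estimates that converge at the optimal rate.

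To do better, we must estimate $\int|f-t|$ more accurately than $f$. Lepski, Nemirovski and Spokoiny (1999) found that this is possible in the white noise model with $d=1$. They estimated the $L_1$ norm of a Hölder function at the rate $(n\log n)^{-\gamma}$, and proved a lower bound smaller by a power of $\log n$. Cai and Low (2011) solved the corresponding problem for a normal mean vector. For discrete distributions, see Valiant and Valiant (2011) and Jiao, Han and Weissman (2018), and for the related testing problem, see Kania, Manole, Wasserman and Balakrishnan (2025). Han, Jiao and Mukherjee (2020) proved that $(n\log n)^{-\gamma}$ is exact when smoothness is measured in $L_p$ with $p<\infty$. They listed the Hölder case as open, and took their result as evidence that the same rate is exact there.

We show that the Hölder rate is smaller by the factor $(\log n)^{1-2\gamma}$. Like Lepski, Nemirovski and Spokoiny, we expand the absolute value in cosines and estimate $e^{i\omega f(x)}$. Their construction uses a single, undersmoothed, estimate of $f$. We start from an oversmoothed one, whose small variance permits higher frequencies $\omega$, but whose bias is too large by a factor $\log n$. The new step is to remove that bias by a product of corrections, one for each finer scale. The Lipschitz condition bounds the detail at each scale uniformly in $x$. The corrections can therefore be polynomials of rapidly decreasing degree, and this keeps their combined variance small.

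The lower bound uses priors with matching moments, as in the papers just cited, with a moment constraint in the spirit of Han, Jiao and Mukherjee. Our priors also have large atoms at different points, which lets us treat estimates that leave the list. Blocks in the manner of Assouad (1983) give the dependence on $M$. We determine orders of magnitude only, and make no attempt to optimize constants.

## 2. Definitions

Let $Q=[0,1]^d$, and let $\|\cdot\|$ be the $L_1$ norm on $\mathbb R^d$. For $s,C>0$, let $H(s,C)$ be the class of functions that vanish off $Q$, are $\lceil s\rceil-1$ times continuously differentiable on $Q$, and whose partial derivatives $\partial f$ of that order satisfy

$$|\partial f(x)-\partial f(y)|\le C|x-y|^{s-\lceil s\rceil+1},\qquad x,y\in Q .$$

Let $W(s,C)$ be the set of densities in $H(s,C)$. By Taylor's formula, these are bounded by a constant depending on $d,s,C$.

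The data $X_1,\dots,X_n$ are iid with density $f$. The *minimax regret* is

$$\mathcal R(n,M)=\sup_{t_1,\dots,t_M}\ \inf_{f_n}\ \sup_{f\in W(s,C)}\Big(E\|f_n-f\|-\min_i\|t_i-f\|\Big).$$

Here the $t_i$ are densities, and $f_n$ ranges over all, possibly randomized, estimates with values in $L_1$. We write $\mathcal R^*(n,M)$ when $f_n$ must be one of the $t_i$. For $n,M\ge2$, put

$$L=\log\Big(e+\frac{n^{1-2\gamma}}{\log M}\Big),\qquad \psi(n,M)=n^{-\gamma}L^{\gamma-1},\qquad \psi_n=n^{-\gamma}(\log n)^{\gamma-1}.$$

Then $1\le L\le n$, and $\psi(n,M)\asymp\psi_n$ for $M\le n$. Unless we say otherwise, the positive constants $c,c'$ and those implied by $\asymp$ depend only on $d,s,C$, and may change from line to line.

**Observations.** An *observation of intensity $\nu$* is either a Poisson process with intensity $\nu f$, or the white noise process $dY=f\,dx+\nu^{-1/2}d\mathcal W$ on $Q$. In both cases, the restrictions to disjoint sets are independent. By randomization, an observation can be split into independent observations whose intensities sum to at most $\nu$.

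The data yield a Poisson observation of intensity $n/2$ if we keep the first $N'$ points, where $N'$ is an independent Poisson$(n/2)$ variable. This fails only if $N'>n$, which has probability at most $e^{-n/6}$. On that event our rules make an arbitrary choice. For losses bounded by 2, this adds at most $2e^{-n/6}$ to the risk, which is negligible throughout.

For a bounded real function $\varphi$ on $Q$ and complex $z$, define

$$F(z)=\prod_{X}\Big(1+\frac{z\varphi(X)}{\nu}\Big)\qquad\text{or}\qquad F(z)=\exp\Big(z\!\int\!\varphi\,dY-\frac{z^2}{2\nu}\!\int\!\varphi^2\Big),$$

where the product runs over the points of the Poisson process in $Q$. The function $F$ is entire, has real Taylor coefficients, and satisfies $F(0)=1$. With $\Delta=\int\varphi f$,

$$EF(z)=e^{z\Delta},\qquad E|F(z)|^2=|e^{z\Delta}|^2e^{|z|^2v},\qquad v\le\frac A\nu\int\varphi^2. \tag{1}$$

In the Poisson case, $A$ is an upper bound for $f$, $v=\int\varphi^2f/\nu$, and (1) follows from $E\prod(1+g(X))=\exp(\nu\int gf)$. In the white noise case, $A=1$, $v=\int\varphi^2/\nu$, and (1) is a normal integral.

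**The distance estimate.** Its parameters are an integer $r\ge0$, a width $h=2^{-p}$ with $p\ge0$ an integer, and a number $\lambda\ge1$. Put

$$\Omega=\sqrt{\lambda\nu h^d},\qquad J=\lfloor\lambda^{1/3}\rfloor,\qquad k_j=\lceil15\lambda/j^3\rceil+j\quad(1\le j\le J).$$

Partition $Q$ into cubes of side $h2^{-j}$. Let $P_j$ be the $L_2$ projection onto the functions that are polynomials of degree at most $r$ in each variable on each cube. Expansion in Legendre polynomials shows that its kernel satisfies

$$\int P_j(x,y)^2dy=P_j(x,x)\le(r+1)^{2d}\,2^{jd}h^{-d}. \tag{2}$$

Split the observation into independent ones of intensities $\nu2^{-j-1}$, $0\le j\le J$. For $x\in Q$, let $F_j$ be the function $F$ formed from the $j$-th of these, with

$$\varphi_0=P_0(x,\cdot),\qquad \varphi_j=P_j(x,\cdot)-P_{j-1}(x,\cdot).$$

For $j\ge1$, let $\tilde F_j$ be the Taylor polynomial of $F_j$ of degree $k_j$ at zero, and set

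$$Z_x(z)=F_0(z)\prod_{j=1}^J\tilde F_j(z).$$

For an integrable function $t$, our estimate of $\|f-t\|$ is

$$\hat D(t)=\int_Q\hat a(x,t)\,dx+\int_{Q^c}|t|,\qquad \hat a(x,t)=\frac2\pi\int_0^\Omega\frac{1-\operatorname{Re}\big(e^{-i\omega t(x)}Z_x(i\omega)\big)}{\omega^2}\,d\omega .$$

The function $Z_x$ does not depend on $t$.

The smoothness of $f$ will enter only through the condition

$$\Omega\,\sup_Q|f-P_jf|\le\frac{\lambda}{(j+1)^3}\qquad\text{for all }j\ge0. \tag{3}$$

By (2), $\int|P_j(x,y)|dy\le(r+1)^d$. If $f\in H(s,C)$ and $s\le r+1$, Taylor's formula thus bounds $\sup_Q|f-P_jf|$ by a constant times $(h2^{-j})^s$. Hence there is a constant $c_2=c_2(d,r,s,C)\ge1$ such that (3) holds on $H(s,C)$ whenever

$$\nu h^{2s+d}\le\lambda/c_2 . \tag{4}$$

If $\nu\ge\lambda$ and $h$ is the largest width satisfying (4), then

$$1/\Omega\le c\,\nu^{-\gamma}\lambda^{\gamma-1}, \tag{5}$$

where $c$ depends on $d,r,s,C$.

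## 3. The main theorems

**Lemma 1. Bias and variation of the distance estimate.** *Let $f$ satisfy (3), and in the Poisson case let $0\le f\le A$. There is a constant $c_1=c_1(d,r,A)\ge1$ with the following properties.*

*A. For every integrable $t$,*
$$\big|E\hat D(t)-\|f-t\|\big|\le3/\Omega .$$

*B. For integrable $t_1,\dots,t_M$, the variable $\zeta=\max_i|\hat D(t_i)-E\hat D(t_i)|$ satisfies*
$$E\zeta^2\le8(1+\log2M)\,e^{c_1\lambda}/\nu .$$

*C. For every $M$, we also have $E\zeta\le2e^{c_1\lambda/2}/\Omega$.*

**Proof.** Fix $x\in Q$, and let $\Delta_j,v_j$ be the quantities of (1) that belong to $F_j$. Then $\sum_{j=0}^J\Delta_j=P_Jf(x)$. The projections are nested, so $\int\varphi_j^2\le P_j(x,x)$. With $\kappa=2A(r+1)^{2d}$, we obtain from (1), (2) and (3) that

$$\Omega^2v_j\le\kappa\lambda2^{j(d+1)}\quad(j\ge0),\qquad \Omega|\Delta_j|\le2\lambda/j^3\quad(j\ge1). \tag{6}$$

*Step 1: a second moment.* Let $j\ge1$, write $F_j(z)=\sum_lb_lz^l$, and put $\rho=\Omega2^{-j(d+1)}$. Parseval's identity on the circle $|z|=\rho$, together with (1) and (6), gives

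$$\sum_l\rho^{2l}Eb_l^2\le\exp\big(2\rho|\Delta_j|+\rho^2v_j\big)\le\exp\big((4+\kappa)\lambda2^{-j}\big).$$

For $|z|=2\Omega$, the Cauchy–Schwarz inequality then yields

$$E|\tilde F_j(z)|^2\le\sum_{l\le k_j}\Big(\frac{2\Omega}\rho\Big)^{2l}\cdot\sum_l\rho^{2l}Eb_l^2\le4^{(d+3)jk_j}\exp\big((4+\kappa)\lambda2^{-j}\big).$$

The degrees satisfy

$$\sum_{j=1}^Jjk_j\le\sum_{j=1}^J\Big(\frac{15\lambda}{j^2}+j+j^2\Big)\le25\lambda+2J^3\le27\lambda .$$

Also, $E|e^{-z\Delta_0}F_0(z)|^2\le e^{4\kappa\lambda}$ for $|z|=2\Omega$. Put $U(z)=e^{-z\Delta_0}Z_x(z)$. By independence of the factors,

$$E|U(z)|^2\le e^{c_1\lambda}\quad(|z|=2\Omega),\qquad c_1=38(d+3)+5\kappa+4 .$$

Write $U(z)=\sum_l\eta_lz^l$, where the $\eta_l$ are real and $\eta_0=1$. Define $S=S(x)\ge0$ by $S^2=\sum_l(2\Omega)^{2l}\eta_l^2$. Parseval's identity gives $ES^2\le e^{c_1\lambda}$.

*Step 2: a bound that is uniform in $t$.* Let

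$$a(u)=\frac2\pi\int_0^\Omega\frac{1-\cos\omega u}{\omega^2}\,d\omega .$$

With $\infty$ in place of $\Omega$, this expression equals $|u|$. Therefore $0\le|u|-a(u)\le4/(\pi\Omega)$.

Since $|\eta_l|\le S(2\Omega)^{-l}$, we have for $0\le\omega\le\Omega$

$$U(i\omega)=1+i\omega\eta_1+R(\omega),\qquad|\eta_1|\le\frac S{2\Omega},\qquad|R(\omega)|\le\frac{S\omega^2}{2\Omega^2}.$$

With $u=\Delta_0-t(x)$, it follows that

$$\hat a(x,t)-a(u)=\frac2\pi\Big(\eta_1\int_0^\Omega\frac{\sin\omega u}\omega\,d\omega-\int_0^\Omega\frac{\operatorname{Re}(e^{i\omega u}R(\omega))}{\omega^2}\,d\omega\Big).$$

These integrals converge absolutely, also after taking expectations. The sine integral is bounded by 2 in absolute value for every $u$, so

$$\big|\hat a(x,t)-a(P_0f(x)-t(x))\big|\le S(x)/\Omega\qquad\text{for every }t. \tag{7}$$

*Step 3: part A.* By (1) and Cauchy's formula, $E\tilde F_j(z)$ is the Taylor polynomial of $e^{z\Delta_j}$ of degree $k_j$. For $0\le\omega\le\Omega$, use (6), $l!\ge(l/e)^l$, $2e/15<1/e$ and $k_j\ge j+1$ to get

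$$\big|E\tilde F_j(i\omega)-e^{i\omega\Delta_j}\big|\le\frac{|\omega\Delta_j|^{k_j+1}}{(k_j+1)!}\le\Big(\frac{2e}{15}\cdot\frac\omega\Omega\Big)^{k_j+1}\le\Big(\frac\omega\Omega\Big)^2e^{-j-2}.$$

By independence, and because each $e^{i\omega\Delta_j}$ has modulus one,

$$\big|EZ_x(i\omega)-e^{i\omega P_Jf(x)}\big|\le\prod_{j=1}^J\Big(1+\Big(\frac\omega\Omega\Big)^2e^{-j-2}\Big)-1\le\Big(\frac\omega\Omega\Big)^2 .$$

Thus $E\hat a(x,t)$ is within $2/(\pi\Omega)$ of $a(P_Jf(x)-t(x))$. Since $(J+1)^3>\lambda$, condition (3) gives $|f-P_Jf|\le1/\Omega$. Altogether,

$$\big|E\hat a(x,t)-|f(x)-t(x)|\big|\le\Big(\frac2\pi+\frac4\pi+1\Big)\frac1\Omega\le\frac3\Omega .$$

Integration over $Q$ proves part A.

*Step 4: parts B and C.* For each cube $I$ of side $h$ in the partition, put

$$\xi_I(t)=\int_I\big(\hat a(x,t)-a(P_0f(x)-t(x))\big)dx,\qquad V_I=\frac1\Omega\int_IS(x)\,dx .$$

These depend only on the observations in $I$, so they are independent for different cubes. We have

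$$\hat D(t)-E\hat D(t)=\sum_I\big(\xi_I(t)-E\xi_I(t)\big).$$

By (7) and Step 1, $|\xi_I(t)|\le V_I$ for all $t$, and $EV_I^2\le h^{2d}e^{c_1\lambda}/\Omega^2$. Part C follows from $E\zeta\le2\sum_IEV_I$.

For part B we use the standard symmetrization proof of Nemirovski's inequality (Nemirovski, 2000). With independent random signs $\sigma_I$,

$$E\zeta^2\le4E\max_i\Big(\sum_I\sigma_I\xi_I(t_i)\Big)^2 .$$

Let $V^2=\sum_IV_I^2$. Given the observations, Hoeffding's inequality bounds the probability that this maximum exceeds $y$ by $\min(1,2Me^{-y/(2V^2)})$. Integration over $y$ gives $E\zeta^2\le8(1+\log2M)EV^2$. Finally, $EV^2\le h^de^{c_1\lambda}/\Omega^2\le e^{c_1\lambda}/\nu$. ∎

Part B plays the role that the concentration of the $L_1$ error about its mean (Devroye, 1988) plays for the halo rule. At the width given by (4), raising $\lambda$ increases the variation and reduces the bias. Balancing the two gives our main result.

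**Theorem 1. The cost of choosing.** *For every $d\ge1$ and $s,C>0$ there are constants $c,c'>0$ such that, for all $n\ge2$ and $M\ge2$,*

$$c'\,\psi(n,M)\le\mathcal R(n,M)\le\mathcal R^*(n,M)\le c\,\psi(n,M).$$

*The upper bound is attained by picking a $t_i$ that minimizes $\hat D(t_i)$, with parameters depending only on $n,M,d,s,C$.*

**The meaning of Theorem 1.** For every $\varepsilon>0$, choosing among as many as $\exp(n^{1-2\gamma-\varepsilon})$ candidates costs the same, in order, as choosing between two. The cost reaches the estimation rate $n^{-\gamma}$ exactly when $\log M$ is at least of order $n^{1-2\gamma}$. Mixing or otherwise combining the candidates does not improve the order.

The candidates may be estimates $t^{(i)}_{n-\ell}$ computed from the first $n-\ell$ observations. Applying the rule to the last $\ell$ observations gives

$$E\|f_n-f\|\le\min_iE\|t^{(i)}_{n-\ell}-f\|+c\,\psi(\ell,M),\qquad f\in W(s,C).$$

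For fixed $M$ and $\ell=\lceil n/\log n\rceil$, the remainder is $O(n^{-\gamma}(\log n)^{2\gamma-1})=o(n^{-\gamma})$. Now let $T_1,\dots,T_M$ be arbitrary subsets of $W(s,C)$, and suppose that the maximal risk of $t^{(i)}_{n-\ell}$ on $T_i$ is at least of order $n^{-\gamma}$. Then, for every $i$, the maximal risk of $f_n$ on $T_i$ is at most $1+o(1)$ times that of $t^{(i)}_{n-\ell}$.

**Proof of Theorem 1.** The lower bound is proved in the appendix. For the upper bound, take

$$\nu=n/2,\qquad r=\lceil s\rceil-1,\qquad\lambda=\max\big(1,L/(2c_1)\big),$$

and let $h$ be the largest width satisfying (4). Then $\lambda\le\nu$ and $\lambda\asymp L$, so (5) gives $1/\Omega\le c\,\psi(n,M)$.

Put $y=n^{1-2\gamma}/\log M$, so that $e^L=e+y$. If $y<1$, then $\lambda=1$, and part C of Lemma 1 gives $E\zeta\le c\,\psi(n,M)$. If $y\ge1$, part B gives

$$E\zeta\le c\,e^{L/4}\sqrt{\frac{\log M}n}=c\,n^{-\gamma}e^{L/4}y^{-1/2}\le2c\,n^{-\gamma}e^{-L/4},$$

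which is again at most a constant times $\psi(n,M)$. With part A, we conclude that

$$E\max_i\big|\hat D(t_i)-\|f-t_i\|\big|\le c\,\psi(n,M). \tag{8}$$

The error of a minimizer of $\hat D(t_i)$ exceeds $\min_i\|f-t_i\|$ by at most twice the maximum in (8). ∎

The smoothness need not be known. We use the method of Lepski (1990), in a form due to Goldenshluger and Lepski (2011).

**Theorem 2. Unknown smoothness.** *Fix an integer $r\ge0$ and a number $A\ge1$. There is a selection rule, with parameters depending only on $n,d,r,A$, such that*

$$E\|f_n-f\|\le\min_i\|t_i-f\|+c\,\psi_n$$

*for all $0<s\le r+1$, all $C>0$, all $f\in W(s,C)$ bounded by $A$, and all lists of $M\le n$ densities. Here $c$ depends on $d,r,A,s,C$.*

**Proof.** We may assume that $n$ is large. Put $\theta=d/(2r+2+d)$, so that $\theta\le1-2\gamma$. Take $\nu=n/2$ and $\lambda=\max(1,\theta\log n/(2c_1))$.

For $0\le p\le\lceil\log_2n\rceil$, let $\hat D_p$ be the distance estimate with $h=2^{-p}$, and let $\epsilon_p$ be its value of $1/\Omega$. The $\epsilon_p$ increase with $p$. For each candidate $t$, let $\hat p$ minimize $B_p+6\epsilon_p$, where

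$$B_p=\max_{p'\ge p}\big(|\hat D_p(t)-\hat D_{p'}(t)|-6\epsilon_{p'}\big)_+ .$$

Select a candidate with the smallest value of $\hat D_{\hat p}(t)$.

Let $p^*$ be the smallest $p$ for which (4) holds. For large $n$ it lies in our range, and $\epsilon_{p^*}\le c\,\psi_n$ by (5). Lemma 1 applies to every $p\ge p^*$. Let $\zeta^*$ be the largest of the corresponding variables $\zeta$. By part B,

$$E\zeta^*\le c\,n^{\theta/4-1/2}\log n\le c\,n^{-\gamma-\theta/4}\log n=O(\psi_n).$$

For $p\ge p^*$, the error of $\hat D_p(t)$ is at most $3\epsilon_p+\zeta^*$. Hence $B_{p^*}\le2\zeta^*$, and

$$B_{\hat p}+6\epsilon_{\hat p}\le2\zeta^*+6\epsilon_{p^*}.$$

If $\hat p\ge p^*$, the error of $\hat D_{\hat p}(t)$ is therefore at most $3\epsilon_{p^*}+2\zeta^*$. If $\hat p<p^*$, then $|\hat D_{\hat p}(t)-\hat D_{p^*}(t)|\le B_{\hat p}+6\epsilon_{p^*}$, and the error is at most $15\epsilon_{p^*}+3\zeta^*$. These bounds hold for all candidates at once, and we conclude as after (8). ∎

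## 4. Example: The distance to a single function

Suppose that there is only one candidate, and that we wish to know how far it is from the truth. With the zero function as the candidate, this is the problem of Lepski, Nemirovski and Spokoiny (1999) for the $L_1$ norm.

**Theorem 3. Estimating an $L_1$ distance.** *The following hold for all sufficiently large $n$, the infima being over all estimates $D_n$.*

*A. For a sample of size $n$ from $f$, and every density $t$,*
$$\inf_{D_n}\sup_{f\in W(s,C)}E\big|D_n-\|f-t\|\big|\le c\,\psi_n .$$
*When $t$ is the uniform density on $Q$, the left side is at least $c'\psi_n$.*

*B. For the white noise observation of intensity $n$,*
$$c'\psi_n\le\inf_{D_n}\sup_{f\in H(s,C)}E\big|D_n-\|f\|\big|\le c\,\psi_n .$$
*In particular, for $d=1$ the minimax rate is*
$$n^{-\frac s{2s+1}}(\log n)^{-\frac{s+1}{2s+1}}.$$

**Proof.** The upper bounds are (8) with $M=2$ and $t_1=t_2$. In part A, truncate the estimate to $[0,2]$. In part B, take $t_1=0$. The derivation of (8) applies to all of $H(s,C)$ in this case, since (1) holds with $A=1$ for every signal. The lower bounds are proved in Section 6.4. ∎

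The signals in the lower bound of part B tend to zero uniformly, together with their derivatives of order less than $s$. The theorem is therefore unchanged if bounds on these are added to the definition of the class.

## 5. A case study: A special estimate against the kernel estimate

We return to the problem of Devroye (1989). Let $t_m$ be any estimate computed from $X_1,\dots,X_m$ that is itself a density. Let $g_m$ be the kernel estimate whose kernel is a density and whose deterministic smoothing factors satisfy $h_m\to0$ and $mh_m^d\to\infty$. Then $E\|g_m-f\|\to0$ for all $f$ (Devroye, 1983). Write

$$R_m(T)=\sup_{f\in T}E\|g_m-f\| .$$

An optimal coupling of two samples shows that the risks of $g_m$ at $f$ and at $f'$ differ by at most $2\|f-f'\|$. Since $W(s,C)$ is totally bounded in $L_1$, it follows that $R_m(W(s,C))\to0$.

Fix $s$. For large $n$, put $\ell=\lceil n(\log n)^{-1/4}\rceil$ and $m=n-\ell$. By a diagonal argument, choose $q_n\to0$ such that, for every $C$,

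$$q_n\ge2R_m(W(s,C))+2n^{-1/4}\qquad\text{for all large }n .$$

Compute $\hat D$ from the last $\ell$ observations, with $\nu=\ell/2$, $r=\lceil s\rceil-1$, $\lambda=\sqrt{\log n}$, and the largest width $h\le n^{-1/(2s+d)}$. Define

$$f_n=\begin{cases}t_m&\text{if }\|t_m-g_m\|\le q_n\text{ and }\hat D(t_m)\le\hat D(g_m)+7/\Omega,\\ g_m&\text{otherwise.}\end{cases}$$

The first condition is Devroye's halo, which serves here only to secure consistency.

**Theorem 4. Matching both estimates.**

*A. For every density $f$ on $\mathbb R^d$, $E\|f_n-f\|\to0$.*

*B. For every $C$, uniformly over $f\in W(s,C)$,*
$$E\|f_n-f\|\le E\|g_m-f\|+o(n^{-\gamma}).$$

*C. For every $C$, uniformly over $f\in W(s,C)$,*
$$E\|f_n-f\|\le E\|t_m-f\|+o(n^{-1/2}).$$

**Proof.** Part A follows from $\|f_n-g_m\|\le q_n$.

Fix $C$. Since $\nu h^{2s+d}\le1$ and $\lambda\to\infty$, condition (4) holds for large $n$. Also, $\Omega\asymp n^\gamma(\log n)^{1/8}$. Apply Lemma 1 to $t_m$ and $g_m$, conditionally on $X_1,\dots,X_m$. It gives $E\zeta^2\le n^{-1+o(1)}$, uniformly over $W(s,C)$. Put $e_t=\|t_m-f\|$ and $e_g=\|g_m-f\|$.

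If $t_m$ is selected, then $e_t\le e_g+13/\Omega+2\zeta$. Since $\gamma<1/2$, this proves part B.

If the second condition in the rule fails, then

$$e_g\le e_t+2\zeta-1/\Omega\le e_t+\Omega\zeta^2,$$

and $\Omega E\zeta^2\le n^{\gamma-1+o(1)}=o(n^{-1/2})$. If the first condition fails, then either $e_g\le e_t$ or $e_g>q_n/2$. Changing one observation changes $e_g$ by at most $2/m$. The inequality of McDiarmid (1989) thus gives

$$P(e_g>q_n/2)\le\exp\big(-m/(2\sqrt n)\big).$$

Since $e_g\le2$, part C follows. ∎

Take $d=1$, $s=2$, and a bounded symmetric kernel with compact support. Devroye and Penrod (1984) proved that $\liminf m^{2/5}E\|g_m-f\|>0$ for every $f$. Hence

$$E\|f_n-f\|\le(1+o(1))\min\big(E\|t_m-f\|,\;E\|g_m-f\|\big)$$

at every $f\in\bigcup_CW(2,C)$ for which $\liminf\sqrt m\,E\|t_m-f\|>0$.

No target class has to be named, and the set on which $t_m$ does well need be neither closed nor small. In exchange, parts B and C require smoothness, which the theorems of Devroye (1989) do not, and the comparison is made at the sample size $m=n-o(n)$.

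## 6. Appendix: The proof of the lower bounds

### 6.1. Two priors

**Lemma 2.** *Let $k\ge1$ be an integer and $\delta=1/(50k)$. There are probability measures $\pi_+,\pi_-$ on $[-1,1]$, with the same moments up to order $k$, such that*

$$\pi_\pm(\{\pm\delta\})\ge\frac45,\qquad\int u^2\,\pi_\pm(du)\le\frac1{k^2}.$$

**Proof.** Let $l$ be the odd member of $\{k,k+1\}$, and define

$$V(\sin\vartheta)=\Big(\frac{\sin l\vartheta}{l\sin\vartheta}\Big)^2 .$$

Then $V$ is an even polynomial of degree at most $2k$. It satisfies $0\le V(u)\le\min(1,(ku)^{-2})$ on $[-1,1]$, and $V(\delta)\ge1/2$.

Let $p$ be a polynomial of degree at most $k$ with $|p(u)|\le1+k^2u^2$ on $[-1,1]$. Then $(pV)(\sin\vartheta)$ is a trigonometric polynomial of degree at most $3k$, bounded by 2. By Bernstein's inequality, its derivative is bounded by $6k$. Hence

$$V(\delta)\,|p(\delta)-p(-\delta)|\le12k\arcsin\delta\le\tfrac14,$$

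and so $|p(\delta)-p(-\delta)|\le1/2$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $[-1,1]$ with

$$\int p\,d\mu=p(\delta)-p(-\delta)\quad(\deg p\le k),\qquad\int(1+k^2u^2)\,d|\mu|\le\tfrac12 .$$

Taking $p=1$ shows that its positive and negative parts $\mu^+,\mu^-$ have the same mass $\tau\le1/4$. Let $\pi_\pm$ be the sum of $\mu^\mp$ and the unit mass at $\pm\delta$, divided by $1+\tau$. The moments agree by construction, the atoms have mass at least $4/5$, and the second moments are at most $\delta^2+1/(2k^2)\le1/k^2$. ∎

### 6.2. A family of densities

Fix a nonzero, infinitely differentiable function $\chi$, supported in the interior of $Q$, with $\int\chi=0$ and $|\chi|\le1$. In the rest of the appendix, put

$$h=1/\big\lceil(n/L)^{1/(2s+d)}\big\rceil,\qquad N=h^{-d},\qquad k=\lceil L\rceil+d+1,\qquad\beta=c_0h^s .$$

Partition $Q$ into cubes $I_j=x_j+hQ$, $1\le j\le N$, and set

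$$\chi_j(x)=\chi\big((x-x_j)/h\big),\qquad f_u=1_Q+\beta\sum_ju_j\chi_j .$$

The $\chi_j$ have disjoint supports. We can therefore fix $c_0=c_0(d,s,C)\le10^{-4}$ so that $f_u\in W(s,C)$ for all $u\in[-2,2]^N$. With $w=\beta\|\chi_j\|$, we have

$$Nw/k=c_0h^s\|\chi\|/k\asymp\psi(n,M). \tag{9}$$

Consider an observation of intensity $\nu\le2n$, either Poisson with density $f_u$ or white noise with signal $f_u-1_Q$. Its restrictions to the cubes are independent. Let $\mathsf P_v$ be the law of the restriction to $I_j$ when $u_j=v$, and let $\Lambda_v=d\mathsf P_v/d\mathsf P_0$. In the Poisson case, $\Lambda_v=\prod(1+\beta v\chi_j(X))$. In both cases,

$$E_0\Lambda_v\Lambda_{v'}=e^{\alpha^2vv'},\qquad\alpha^2=\nu\beta^2\!\int\!\chi_j^2\le2c_0^2k . \tag{10}$$

Let $\mathrm{TV}$ denote the total variation distance, with values in $[0,1]$.

**Lemma 3.**

*A. $\mathrm{TV}(\mathsf P_v,\mathsf P_0)\le\alpha|v|$.*

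*B. For $|y|\le1$, the mixtures $\int\mathsf P_{v-y}\,\pi_+(dv)$ and $\int\mathsf P_{v-y}\,\pi_-(dv)$ are at distance at most $e^{-k}/2$.*

**Proof.** Part A is trivial if $\alpha|v|>1$. Otherwise, (10) bounds the distance by $\frac12(e^{\alpha^2v^2}-1)^{1/2}\le\alpha|v|$.

For part B, let $m_l^\pm$ be the $l$-th moment of $v-y$ under $\pi_\pm$. These agree for $l\le k$ and are bounded by $2^l$ in absolute value. By (10), the squared $L_2(\mathsf P_0)$ distance between the densities of the two mixtures is

$$\sum_{l>k}\frac{\alpha^{2l}}{l!}(m_l^+-m_l^-)^2\le4\sum_{l>k}\Big(\frac{4e\alpha^2}l\Big)^l\le4\sum_{l>k}(8ec_0^2)^l\le e^{-2k}.$$

The total variation distance is at most half the $L_2(\mathsf P_0)$ distance. ∎

We will also use the following fact. If $Y_+,Y_-\ge0$ and $Y_++Y_-\ge b$, then for any two laws $\mathsf Q_+,\mathsf Q_-$,

$$\int Y_+\,d\mathsf Q_++\int Y_-\,d\mathsf Q_-\ge b\,\big(1-\mathrm{TV}(\mathsf Q_+,\mathsf Q_-)\big). \tag{11}$$

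It follows by integrating with respect to $\min(\mathsf Q_+,\mathsf Q_-)$.

### 6.3. The lower bound of Theorem 1

We first treat a Poisson observation of intensity $2n$. Form $B=\min(N,\lfloor\log_2M\rfloor)$ disjoint blocks of $G=\lfloor N/B\rfloor$ cubes each. Together they contain at least $N/2$ cubes. Since $N\le2^dn^{1-2\gamma}$ and $\lfloor\log_2M\rfloor\ge\frac12\log M$,

$$G\le2^{d+1}e^L\le e^k. \tag{12}$$

For $\sigma\in\{+1,-1\}^B$, let $t_\sigma$ be the density $f_u$ with $u_j=\sigma_g\delta$ on block $g$, and $u_j=0$ outside the blocks. These $2^B\le M$ densities, with repetitions if needed, form our list.

Draw $\sigma$ uniformly. Given $\sigma$, draw the $u_j$ independently, from $\pi_{\sigma_g}$ on block $g$, and put $u_j=0$ outside the blocks. The maximal regret of any estimate $\hat f$ is at least

$$E\big(\|\hat f-f_u\|-\|t_\sigma-f_u\|\big)\ge\sum_jE\rho_j .$$

The sum runs over the cubes in the blocks. For a cube $I_j$ in block $g$, we have put

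$$\rho_j=\min\Big(\int_{I_j}|\hat f-f_u|-w|u_j-\sigma_g\delta|,\ b\Big),\qquad b=\frac{8w}k .$$

Fix such a cube. The estimate may use the data in $I_j$ to learn $u_j$, and we first show that this gains little. Let $E'$ refer to the modified experiment in which the data in $I_j$ are drawn from $\mathsf P_0$ instead of $\mathsf P_{u_j}$, with everything else unchanged. Given $\sigma$ and $u$, the variable $\rho_j$ lies in an interval of length at most $w(|u_j|+9/k)$. By Lemmas 2 and 3A,

$$|E\rho_j-E'\rho_j|\le\alpha w\,E\Big(u_j^2+\frac{9|u_j|}k\Big)\le\frac{10\alpha w}{k^2}\le\frac w{400k}. \tag{13}$$

The last step uses $\alpha\le\sqrt2\,c_0k\le k/4000$.

In the modified experiment, $\hat f$ and $u_j$ are independent given $\sigma_g$. Put

$$Y_\pm=\int_{I_j}|\hat f-1\mp\beta\delta\chi_j| ,$$

and suppose that $\sigma_g=+1$. If $u_j=\delta$, which has probability at least $4/5$, then $\rho_j=\min(Y_+,b)$. Otherwise, the triangle inequality gives $\rho_j\ge-\min(Y_+,w|u_j-\delta|)$. Under $\pi_+$, the mean of $w|u_j-\delta|$ is at most $2w/k=b/4$. Therefore

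$$E'(\rho_j\mid\hat f,\ \sigma_g=+1)\ge\frac45\min(Y_+,b)-\min\Big(\frac{Y_+}5,\frac b4\Big)\ge\frac12\min(Y_+,b).$$

The same holds with $Y_-$ when $\sigma_g=-1$.

Since $Y_++Y_-\ge2\delta w$ and $b\ge2\delta w$, we have $\min(Y_+,b)+\min(Y_-,b)\ge2\delta w$. In the modified experiment, the laws of the data given $\sigma_g=+1$ and given $\sigma_g=-1$ differ only on the other $G-1$ cubes of the block. By Lemma 3B and (12), they are at distance at most $1/2$. Inequality (11) now gives

$$E'\rho_j\ge\frac14\cdot2\delta w\cdot\frac12=\frac w{200k}.$$

With (13), $E\rho_j\ge w/(400k)$. The maximal regret of $\hat f$ is thus at least $Nw/(800k)$, which by (9) is at least $c\,\psi(n,M)$.

Now let $f_n$ be an estimate based on $n$ iid points. Apply it to $n$ randomly chosen points of the Poisson process, and output any member of the list if there are fewer than $n$ points. The latter event has probability at most $e^{-n/4}$. Hence

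$$\max(\mathcal R(n,M),0)\ge c\,\psi(n,M)-2e^{-n/4}.$$

Since $\psi(n,M)\ge\psi(n,2)$, this proves the lower bound for all $M$ and all $n\ge n_0(d,s,C)$. For $n<n_0$, use $\mathcal R(n,M)\ge\mathcal R(n_0,M)$ and $\psi(n,M)\le1$. ∎

### 6.4. The lower bounds of Theorem 3

Take $M=2$. There is then a single block, and $N\le e^k$ by (12). Put $\Phi_\pm(y)=\int|v-y|\,\pi_\pm(dv)$. Because of the atoms of $\pi_\pm$,

$$\Phi_+(-\delta)-\Phi_+(\delta)\ge\tfrac65\delta,\qquad\Phi_-(\delta)-\Phi_-(-\delta)\ge\tfrac65\delta .$$

Adding these shows that $|\Phi_+(y)-\Phi_-(y)|\ge\delta$ for $y=\delta$ or for $y=-\delta$. Fix such a $y$.

Let $u_j=v_j-y$, where the $v_j$ are iid from $\pi_+$ or from $\pi_-$, and write $E_\pm$ for the corresponding expectations. In both parts of the theorem, the quantity to be estimated is

$$D=\|f_u-1_Q\|=w\sum_j|v_j-y| .$$

The variance of $|v_j-y|$ is at most that of $v_j$, so $E_\pm|D-Nw\Phi_\pm(y)|\le w\sqrt N/k$. By Lemma 3B, the two laws of the data are at distance at most $1/2$. For any estimate $D_n$, apply (11) to $Y_\pm=|D_n-Nw\Phi_\pm(y)|$. This gives

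$$E_+|D_n-D|+E_-|D_n-D|\ge\frac{Nw\delta}2-\frac{2w\sqrt N}k=\frac{Nw}k\Big(\frac1{100}-\frac2{\sqrt N}\Big).$$

Since $N\to\infty$, (9) shows that the right side is at least $c\,\psi_n$ for large $n$. With $\nu=n$, this proves part B. With $\nu=2n$, part A follows by passing from the Poisson process to a sample of size $n$ as in Section 6.3. ∎
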